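# Causal Discovery in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of Eberhardt's theorem that the worst case expected number of single-variable experiments needed to discover a causal graph on $N>3$ variables is $\frac23N-\frac13$. The lower bound counts consecutive pairs and triples in a causal order. For the upper bound, each variable is linked to its last parent, and a variable needs no experiment once those linked to it are resolved. The proof solves no recurrence and needs no reduction from arbitrary graphs to complete ones.

**Keywords:** causal discovery, interventions, mixed strategies, worst case expectation

## 1. Introduction

Eberhardt (2008) treats causal discovery as a game in which Nature chooses a causal graph and a Scientist pays for each experiment she uses to identify it. With one intervention per experiment, the worst case cost for $N>2$ variables is $N-1$ (Eberhardt et al., 2005). Eberhardt's theorem says that for $N>3$ the Scientist can bring her expected cost down to $\frac23N-\frac13$ by randomizing, and no further.

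The published argument solves a recurrence for a random search on complete graphs. The passage to all graphs rests on two lemmas, the second of which asserts that the uniform distribution over complete graphs is Nature's best choice. They are stated with a brief motivation and a reference to Eberhardt (2007) for details.[^1] The difficulty lies in this passage. A missing edge leaves less to discover, but it also leaves fewer orientations that can be inferred by acyclicity.

We avoid both the recurrence and the comparison between graphs. Each bound comes from one count, and Eberhardt's two lemmas follow as corollaries. The only result we import is the standard description of Markov equivalence.

Several ingredients have earlier sources. Intervening at random on unresolved variables is a familiar baseline (Hauser and Bühlmann, 2014). That one of any two consecutive variables in a complete graph must be manipulated is a case of the covered edge criterion of Choo et al. (2022); see also the lower bound of Shanmugam et al. (2015). The closest structural work is that of Choo and Shiragur (2023), who reduce to graphs without v-structures and analyze interventions on their Hasse diagrams. For such graphs our links form that diagram. Last parents appear in Chickering's (1995) procedure for labeling edges, and our orientation steps are the first two rules of Meek (1995). The count for the upper bound adapts the random order proof of the Caro–Wei bound on independent sets (see Alon and Spencer, 2008).

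[^1]: We have not been able to consult the thesis, so our comparison is with the argument as the paper presents it. We know of no other proof of the theorem.

## 2. The Game

Nature chooses a directed acyclic graph (DAG) $G$ on $N$ variables, with no latent variables. An experiment is a passive observation or an intervention on one variable $X$. The intervention deletes the edges into $X$, leaving a graph $G_X$. The Scientist is told the independence relations (d-separations) of $G$ or $G_X$, respectively. She may choose experiments adaptively and at random, and must name $G$ correctly with probability one. Every experiment costs one unit, including a passive one.

A *v-structure* is a triple $U\to W\leftarrow V$ with $U$ and $V$ nonadjacent. Call the adjacencies and v-structures of a DAG its *pattern*. Two DAGs have the same d-separations if and only if they have the same pattern (Verma and Pearl, 1990). So an experiment reveals exactly the pattern of $G$ or $G_X$.

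Let $\#ex_{\mathcal S}(G)$ be the number of experiments that strategy $\mathcal S$ performs on $G$. The *worst case expected number of experiments* is

$$\inf_{\mathcal S}\ \sup_P\ E\big(\#ex_{\mathcal S}(G)\big),$$

where $P$ ranges over distributions on DAGs, and the expectation is over $G\sim P$ and the Scientist's random choices.

### 2.1 Example: Four Variables

Suppose $G$ is complete, with causal order $A,B,C,D$. The Scientist must intervene on a member of each of the pairs $AB$, $BC$ and $CD$. Let her go through the variables in random order, skipping those already resolved. She skips $A$ if it comes after $B$, and skips $B$ if it comes after both $A$ and $C$. The other two variables are symmetric, so her expected cost is $\frac12+\frac23+\frac23+\frac12=\frac73$.

Now suppose the only edges are $A\to B$, $A\to C$ and $A\to D$. The same procedure takes two experiments if $A$ is among the first two variables, and three otherwise. Its expected cost is $\frac52$. For this procedure the sparse graph is harder than the complete one, which is why the strategy below has an amendment for $N=4$.

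## 3. General Results

**Theorem** (Eberhardt, 2008) *For $N>3$ causally sufficient variables, with at most one variable manipulated per experiment, the worst case expected number of experiments is $\frac23N-\frac13$.*

Nature secures this value by choosing a complete graph uniformly. To describe the Scientist's strategy, suppose her first intervention is on $Y_1$, and write $G'=G_{Y_1}$. She then knows the pattern of $G'$. An intervention on any variable $Y$ tells her the direction of each edge of $G'$ at $Y$, since such an edge points away from $Y$ exactly when it survives in $G_Y$.

A *candidate* is a DAG that has the pattern of $G'$ and agrees with $G'$ on all edges at the variables manipulated so far. The Scientist can list the candidates, and $G'$ is always one of them. A variable is *settled* if all candidates agree on its edges.

**Strategy** *List the variables in a uniformly random order $Y_1,\dots,Y_N$.*

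1. *Intervene on $Y_1$.*
2. *For $t=2,\dots,N$, intervene on $Y_t$ unless it is settled.*
3. *If only one experiment has been performed, intervene on $Y_2$.*

*Amendment for $N=4$: if step 1 shows that two of the other three variables are nonadjacent, move such a pair to the end of the list before step 2.*

The appendix shows that this strategy has expected cost at most $\frac23N-\frac13$ on every DAG. Step 3 serves to find the edges into $Y_1$. As Eberhardt observes, two different interventions reveal all adjacencies.

## 4. Conclusion

The value of the game arises from two counts:

1. A complete graph has $N-1$ consecutive pairs to resolve, and each of its $N-2$ consecutive triples saves an experiment with probability $\frac13$. This gives $(N-1)-\frac13(N-2)$.
2. Any graph has at most $N-1$ links, and a variable with $d$ links is manipulated in steps 1 and 2 with probability at most $\frac{d+2}{6}$. This gives $\frac16\big(2(N-1)+2N\big)$.

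Both expressions equal $\frac23N-\frac13$. Since the bounds meet, the two players' strategies form a Nash equilibrium. In particular, the value exceeds two and the uniform distribution over complete graphs attains it. These are the two lemmas from which the original proof starts.

## Appendix: Proofs

**Lemma 1** *If $G$ is uniform over the complete DAGs on $N\ge2$ variables, every strategy has expected cost at least $\frac23N-\frac13$.*

**Proof** By conditioning on the Scientist's random choices, we may assume that her strategy is deterministic and correct on all $N!$ complete graphs. Identify each of these graphs with its causal order.

Passive observation has the same outcome on all of them. The outcome of an intervention on $X$ depends only on the set of predecessors of $X$: the missing adjacencies are those between $X$ and its predecessors, and the v-structures are the triples $U\to W\leftarrow X$ with $U<X<W$. Hence, if we permute the variables in a block of consecutive positions, the Scientist makes the same choices up to and including her first intervention in that block.

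She must therefore intervene in each of the $N-1$ consecutive pairs, or she would give the same answer with that pair swapped. Assign each pair to the first experiment that intervenes in it. An experiment receives at most two pairs. It receives two only if it is the first intervention in a consecutive triple and falls on the middle variable. Thus

$$\#ex(G)\ \ge\ N-1-\#\{\text{consecutive triples whose middle is manipulated first}\}.$$

Fix three consecutive positions, and group the orders into classes of six that differ only in these positions. Within a class, the same one of the three variables is manipulated first, and it is in the middle in two of the six orders. So each of the $N-2$ triples is counted with probability $\frac13$, and the expected cost is at least $N-1-\frac13(N-2)=\frac23N-\frac13$. ■

For the upper bound, fix a DAG and an order $<$ of its variables in which all edges point forward. *Link* each variable that has parents to its last parent in this order. Links are undirected, and there are at most $N-1$ of them. They are used only in the analysis, so the Scientist need not know them.

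**Lemma 2** *Let $G$ and $H$ be DAGs with the same pattern. If they agree on all edges at the variables linked to $X$ in $G$, then they agree on all edges at $X$.*

**Proof** Let $U\to X$ be an edge of $G$, and let $L$ be the last parent of $X$. If $U=L$, the edge is in $H$ by hypothesis. Otherwise either $U\to X\leftarrow L$ is a v-structure, or $G$ contains $U\to L\to X$. In both cases $H$ contains the two edges shown. Being acyclic, it contains $U\to X$.

Let $X\to W$ be an edge of $G$. Among $W$ and its ancestors, let $C_0$ be the first that comes after $X$. Then no parent of $C_0$ comes after $X$. Take a shortest directed path $C_0\to\dots\to C_k=W$ in $G$. Variables two steps apart on this path are nonadjacent. So if $H$ contains one edge of the path, it contains all subsequent ones, or it would have a new v-structure.

Let $C_j$ be the first variable on the path that is adjacent to $X$. Since $X<C_j$, the edge in $G$ is $X\to C_j$.

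- If $j=0$, then $X$ is the last parent of $C_0$, so $H$ agrees with $G$ on all edges at $C_0$.
- If $j>0$, then $C_{j-1}\to C_j\leftarrow X$ is a v-structure, so $H$ contains it.

In both cases $H$ contains the directed path $X\to C_j\to\dots\to W$. Being acyclic, it contains $X\to W$. ■

**Theorem** *For $N>3$ causally sufficient variables, with at most one variable manipulated per experiment, the worst case expected number of experiments is $\frac23N-\frac13$.*

**Proof** By Lemma 1, it suffices to show that the Strategy identifies each fixed $G$ at expected cost at most $\frac23N-\frac13$.

*Correctness.* Each variable is settled once its turn is over, and stays settled because the set of candidates only shrinks. So $G'$ is known after step 2. By the end of step 3, some $Y\ne Y_1$ has been manipulated. The edges into $Y_1$ are exactly the adjacencies of $G_Y$ that are missing from $G'$, so $G$ is known.

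*The count.* Leave the amendment aside for now. Call a variable *late* if it is not $Y_1$ and is listed after all variables linked to it in $G$. Using the same order $<$ for both graphs, every link of $G'$ is a link of $G$. Lemma 2, applied to $G'$ and each candidate, therefore shows that a late variable is already settled when its turn comes. If $M$ is the number of variables that are not late, the cost is at most $\max(M,2)$.

A variable with $d\ge1$ links fails to be late with probability $\frac d{d+1}$, and one with $d=0$ links does so with probability $\frac1N$. Both are at most $\frac{d+2}6$, because $(d-1)(d-2)\ge0$ for integers $d$, and $N\ge3$. The numbers $d$ sum to at most $2(N-1)$, so

$$E(M)\ \le\ \frac{2(N-1)+2N}{6}\ =\ \frac23N-\frac13 .$$

It remains to allow for the compulsory second experiment. Cases (a) and (b) concern the unamended strategy and cover all $N\ge5$.

*(a) No variable lies on every link.* Then some link avoids $Y_1$. Neither $Y_1$ nor the first-listed end of that link is late. So $M\ge2$, and the expected cost is at most $E(M)$.

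*(b) Some variable $Z$ lies on every link.* This includes the case of no links. Every variable listed after $Z$ is late, and so is $Y_N$. As the position of $Z$ runs from $1$ to $N$, the cost is therefore at most $2,2,3,\dots,N-1,N-1$. These numbers have mean $\frac{N+1}2$, which is at most $\frac23N-\frac13$ for $N\ge5$.

*(c) $N=4$.* If $G$ is complete, the amendment never applies and the links form a path on four variables, so (a) gives the bound. Suppose instead that $G$ has a nonadjacent pair. The cost is at most three, since the last variable is settled once the others are.

With probability $\frac12$, $Y_1$ lies outside the nonadjacent pair, so the amendment applies with probability at least $\frac12$. When it applies, every edge meets one of the first two variables on the new list, and the cost is two. When it does not, the variables other than $Y_1$ form a triangle $A\to B\to C$, $A\to C$. Then $Y_2=B$ with conditional probability $\frac13$, in which case acyclicity orients $A\to C$ and the cost is again two. The expected cost is thus at most $2+\frac12\cdot\frac23=\frac73=\frac23\cdot4-\frac13$. ■
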